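# Optimal Monotone Poisson Populations at a Finite Spike Budget: Attainable Errors and Minimum Squared Loss for Arbitrary Stimulus Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately independent Poisson neurons with monotone tuning curves can represent a scalar stimulus when spikes are few. The curves are either all increasing, or split into ON and OFF cells that are never driven together. We prove that the root mean squared error of every decoder obeys an integral constraint that depends only on the total spike budget. For zero baseline rate the constraint is exact. It is attained when the budget can be divided among arbitrarily many neurons, and neurons of peak count $\mu$ come within a factor $e^{\mu}$ in squared error. In the divisible case, minimizing the mean squared error for any prior of finite variance reduces to a convex problem and a search over one scalar. The cube-root law derived from Fisher information then holds exactly wherever thresholds fill an interval, and the optimal increasing population has an explicit form for uniform and exponential priors. For log-concave priors, zero baseline and a budget of at most $\log 2$, a step function minimizes the mean squared error among all increasing tuning curves, even for a single neuron.

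## 1 Introduction

Efficient coding theories predict tuning curves from the distribution of the stimulus. Wang, Stocker and Lee [1, 2] showed that the Fisher Information $\mathcal I$ of a sigmoidal Poisson neuron obeys a constraint on $\int\sqrt{\mathcal I(s)}\,ds$. Minimizing the asymptotic $L_p$ loss under this constraint gives an error proportional to $\pi(s)^{-1/(p+1)}$, where $\pi$ is the prior. Related power laws appear in population models [3, 4] and in high-resolution quantization [5]. The argument in [1] needs a long encoding time, and the short-time problem for arbitrary priors was left open there.

With few spikes, Fisher Information can misjudge both the error and the best code [6, 7]. For a single neuron and a uniform prior, Bethge, Rotermund and Pawelzik [8] found numerically that binary tuning is best below about three spikes, and proved a phase transition within a particular family of curves. Exact errors are also known for parametric families of Gaussian tuning curves [9]. The closest results on monotone populations are by Gjorgjieva, Meister and Sompolinsky [10] and by Shao, Meister and Gjorgjieva [11]. They obtain the thresholds that maximize mutual information, and [10] also treats linear decoders. To our knowledge, the estimation error has not been minimized exactly over both the tuning curves and the decoder.

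Here we do this for squared error and zero baseline, when the total peak rate can be shared among arbitrarily many neurons. The neurons are all increasing, or are ON and OFF cells with separate ranges. Our main result describes all attainable errors as functions of the stimulus, without reference to a prior. It consists of a constraint (Theorem 1) and a formula that recovers the code from the error (Theorem 2). These take the place of the Fisher constraint and the reversal formula of [1], and involve no long-time or high-resolution approximation. The constraint itself holds for every population size, encoding time and baseline rate.

## 2 Model and Methods

### 2.1 Encoding and Decoding Model

There are $N$ neurons with tuning curves $h_{\min}\le h_i(s)\le h_{\max}$, $s\in\mathbb R$. Their spike counts in time $T$ are independent Poisson variables with means $Th_i(s)$. The range of one neuron and the *budget* of the population are

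$$\mu=T(h_{\max}-h_{\min}),\qquad A=N\mu. \tag{1}$$

In an *ON population* all curves are nondecreasing, as in [1]. In an *ON–OFF population* each curve is nondecreasing (ON) or nonincreasing (OFF), and no stimulus raises both kinds above $h_{\min}$. A similar separation is assumed in [11]. ON populations are a special case.

We also allow *ideal populations*, in which the budget is divided without restriction among step neurons of zero baseline. Such a population is a measure of thresholds with total mass at most $A$, with all OFF thresholds below all ON thresholds. The spikes, labelled by threshold, form a Poisson process. Its intensity is this measure restricted to the ON thresholds $u\le s$ and the OFF thresholds $u\ge s$. An atom of mass $\mu$ is one step neuron.

A decoder $\hat s$ is any function of the spikes, possibly biased or randomized. Its error at $s$ is

$$\varepsilon(s)=\big(\mathbf E_s(\hat s-s)^2\big)^{1/2}. \tag{2}$$

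The lower bound uses one property of the noise. Suppose some mean counts are raised, by a total of $\delta$. With probability $e^{-\delta}$ no additional spike occurs, so the old and new laws satisfy

$$\mathbf P_{\rm new}\ge e^{-\delta}\,\mathbf P_{\rm old}. \tag{3}$$

### 2.2 Error Profiles and Their Cost

A function $r:\mathbb R\to[0,\infty)$ is a *profile with center $m$* if

$$\psi(s)=(s-m)^2-r(s)^2\quad\text{is convex and nonnegative.} \tag{4}$$

The constant guess $\hat s=m$ has error $|s-m|$, so $\psi$ measures the improvement on that guess. The *cost* of the profile is

$$C(r)=\int_{-\infty}^{\infty}\left(\frac1{r(s)}-\frac1{|s-m|}\right)ds. \tag{5}$$

The profile is *one-sided* if $\psi=0$ on $(-\infty,m]$. Its *thresholds* are the points other than $m$ in the support of the measure $\psi''$. For fixed $m$, the cost is a convex function of $\psi$.

## 3 An Exact Constraint on the Error

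All proofs are in Appendix A.

### 3.1 Lower Bound

**Theorem 1.** *Consider an ON–OFF population with any $N$, $T$ and $h_{\min}\ge0$, or an ideal population, with budget $A$. For every decoder there is a profile $r$ with $C(r)\le A$ and $r(s)\le\varepsilon(s)$ for all $s$. For an ON population, $r$ can be chosen one-sided.*

In particular, every decoder satisfies, for some $m$,

$$\int_{-\infty}^{\infty}\left(\frac1{\varepsilon(s)}-\frac1{|s-m|}\right)_+ds\le A. \tag{6}$$

Here $1/\varepsilon$ plays the role of $\sqrt{\mathcal I}$. No smoothness or unbiasedness is assumed.

### 3.2 Reversal Formula

Given a profile of finite cost, let $r'$ be its right derivative. For $s>m$ define

$$x(s)=\int_m^s\left(\frac1{r(t)}-\frac1{t-m}\right)dt+\log\frac{2(s-m)}{r(s)\,(1+r'(s))}. \tag{7}$$

We use $x(s)$ as the mass of ON thresholds up to $s$, so $x/T$ is the summed tuning curve of the ON cells. The decoder is

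$$\hat s=\begin{cases}m&\text{if there are no spikes,}\\ u+r(u)&\text{if $u$ is the highest ON threshold that spiked.}\end{cases} \tag{8}$$

OFF cells are defined by the mirror image on $s<m$.

**Theorem 2.** *Let $r$ be a profile with $C(r)\le A$.*

(a) *Eq.(7) defines an ideal population of total mass $C(r)$, supported on the thresholds of $r$ up to the point $m$. With the decoder in Eq.(8), $\varepsilon(s)=r(s)$ for all $s$.*

(b) *If $h_{\min}=0$ and $N\mu=A$, there is an ON–OFF population of $N$ step neurons and a decoder with $\varepsilon(s)^2\le e^{\mu}r(s)^2$ for all $s$.*

*If $r$ is one-sided, both are ON populations.*

Thus an error function can be achieved or improved on by an ideal population if and only if it lies above a profile of cost at most $A$. By part (b), the ideal population describes the limit of many neurons and a short window, with $NT$ fixed.

## 4 Optimal Populations for Arbitrary Priors

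For $p>0$ consider the loss

$$\mathcal E_p=\int\varepsilon(s)^p\,\pi(ds). \tag{9}$$

The case $p=2$ is the mean squared error. For general $p$, this is the quantity whose Fisher approximation $\int\pi\,\mathcal I^{-p/2}$ is minimized in [1]. It is proportional to $\mathbf E|\hat s-s|^p$ for centered Gaussian errors, but not in general (see Section 6).

Let $D_p(A)$ be the infimum of $\int r^p\,d\pi$ over profiles of cost at most $A$. Given a profile and a number $\lambda\ge0$, put

$$\Delta(t)=\lambda\int_t^\infty\frac{s-t}{r(s)^3}\,ds-\int_t^\infty(s-t)\,r(s)^{p-2}\,\pi(ds),\qquad t>m, \tag{10}$$

and define $\Delta$ by the mirror image for $t<m$.

**Theorem 3.** *Let $A>0$, and let $\pi$ be any distribution with a finite $p$-th moment.*

(a) *The infimum $D_p(A)$ is attained. It is the minimum of $\mathcal E_p$ over ideal populations, and a lower bound for every ON–OFF population with budget $A$. If $h_{\min}=0$, the infimum of $\mathcal E_p$ over ON–OFF populations of $N$ neurons is at most $e^{p\mu/2}D_p(A)$.*

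(b) *For each minimizer there is $\lambda\ge0$ such that $\lambda(A-C(r))=0$, $\Delta\ge0$ everywhere, and $\Delta=0$ at every threshold. If $p\ge2$, any profile of cost at most $A$ that meets these conditions is optimal among those with the same center.*

(c) *On an open interval filled with thresholds of a minimizer, $\pi$ has a density and $\pi(s)\,r(s)^{p+1}=\lambda$.*

*The same holds for ON populations, using one-sided profiles and only $t>m$.*

Part (c) says that the power law of [1] is exact at a finite budget, wherever thresholds are spread over an interval. On such an interval of ON thresholds, Eq.(7) becomes

$$x(s)=\int^s\left(\frac{\pi(t)}{\lambda}\right)^{1/(p+1)}dt-\log\big[r(s)(1+r'(s))\big]+\text{const}. \tag{11}$$

The first term is the familiar cumulative power of the prior. The second is the finite-budget correction. Between thresholds, $r^2$ is a parabola with leading coefficient one.

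For small budgets the thresholds merge, and the solution is exact for every $N$.

**Theorem 4.** *Let $\pi$ be a log-concave density, $h_{\min}=0$ and $NTh_{\max}\le\log2$. Among all ON populations of $N$ neurons and all decoders, the mean squared error is minimized by giving every neuron the same step tuning curve. For a uniform prior this holds for $NTh_{\max}\le2\log2$.*

The case $N=1$ solves the single-neuron problem of [1] for squared loss in this range. For the uniform prior it proves part of the numerical finding of [8].

## 5 Solutions in Closed Form

Let $p=2$, and let $R(t)=\mathbf E[s-t\mid s>t]$ under the prior. Choose $m<a<b$ and $\lambda$ with $\lambda=(a-m)^3\pi(a)=R(b)^3\pi(b)$, and set

$$r(s)^2=\begin{cases}(s-m)^2&m\le s\le a,\\ (\lambda/\pi(s))^{2/3}&a\le s\le b,\\ R(b)^2+2R(b)R'(b)(s-b)+(s-b)^2&s\ge b.\end{cases} \tag{12}$$

This describes a group of identical neurons at $a$, a continuum of thresholds on $(a,b)$, and a second group at $b$. By Eq.(7), the budget used is

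$$C_+=\int_a^b\left(\frac{\pi(s)}{\lambda}\right)^{1/3}ds+\log\frac{2(a-m)}{R(b)(1+R'(b))}. \tag{13}$$

**Proposition 5.**

(a) *For the uniform prior on $[0,1]$ and $A>2\log2$, the minimum mean squared error of an ideal ON population is*

$$\rho^2,\qquad\text{where}\quad\rho=\frac1{A+3+\sqrt3-2\log2}. \tag{14}$$

*It is attained with $m=\sqrt3\rho$, $a=m+\rho$ and $b=1-2\rho$. The thresholds have mass $\log2$ at each of $a$ and $b$, and density $1/\rho$ in between.*

(b) *For the exponential prior with mean one and $A>\log2$, let $\rho\in(0,1)$ solve $A=3(1/\rho-1)+\log(2\rho)$. The minimum mean squared error of an ideal ON population is*

$$\min_{m\ge0}\Big[1+(m-1)^2-2(1+\rho-\rho^2)e^{-m-\rho}\Big]. \tag{15}$$

*It is attained by Eq.(12) with $a=m+\rho$ and $b=a+3\log(1/\rho)$.*

(c) *For the standard Gaussian prior, take $m=0$, any $b$ with $R(b)<b$, and the root $a\in(0,R(b))$. Eq.(12), extended symmetrically, is optimal among profiles with center $0$ and cost at most $2C_+$.*

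For identical neurons and a uniform prior, the asymptotic formula of [1] gives squared error $1/(4A)$. The optimal population achieves about $1/(A+3.35)^2$.

The factor $e^\mu$ in Theorem 2 is pessimistic in this example. Place $N$ step neurons at spacing $1/N$, and decode by adding a constant to the highest threshold that spiked. Away from the edges, $N$ times the error is a shifted sum of a uniform and an independent geometric variable. As $N\to\infty$, the ratio of the mean squared error to Eq.(14) therefore tends to

$$\frac{\mu^2}{12}+\frac{(\mu/2)^2}{\sinh^2(\mu/2)}.$$

This equals $1.004$ at $\mu=1$ and $1.057$ at $\mu=2$.

## 6 Infomax and the $L_p$ Loss

For a uniform prior, both the infomax solution [10, 11] and Proposition 5(a) spread the thresholds evenly, apart from edge effects. For the $L_p$ loss itself with $p<2$, even spreading is not optimal. Write $\ell_p(z)=(|z|^p-1)/p$ and $\ell_0(z)=\log|z|$.

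**Proposition 6.** *Let $0\le p<2$, and let the prior be uniform on $[0,1]$. There is $P>0$ such that, for all large $A$, the ideal ON population $x(s)=P\lfloor As/P\rfloor$ attains a smaller value of $\mathbf E\,\ell_p(\hat s-s)$ than the population $x(s)=As$ attains with any decoder.*

Grouping neurons into classes of identical cells thus helps for every $p<2$. In particular, the agreement between infomax and the $p\to0$ loss, found in [1] for long encoding times, does not extend to the fine arrangement of these populations.

## 7 Discussion

For the populations studied here, the attainable squared errors are described by one convexity condition and one integral. This description yields the optimal code for any prior of finite variance, and shows exactly where the power law holds.

Several cases remain open. With a positive baseline, Theorem 1 still applies, but we do not claim that it is attained. With finitely many neurons, the optimum is in general determined only within the factor $e^\mu$. Bell-shaped curves, and ON and OFF cells that are driven together, are not covered. For $p\ne2$ we have solved Eq.(9), but not the minimization of $\mathbf E|\hat s-s|^p$.

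## A Proofs

Call $q(t)=(t-\theta)^2+v$, with $v\ge0$, a *parabola with mean $\theta$*. The quantity $\delta$ below is the Funk distance between two parabolas. The lemma is a Crofton-type formula of the kind studied in Funk and Hilbert geometry [12]. We prove it directly.

**Lemma.** *For parabolas $q$ and $\tilde q$, the least $\delta\in[0,\infty]$ with $\tilde q\ge e^{-\delta}q$ is*

$$\delta=\int_{-\infty}^\infty\big(\tilde q^{-1/2}-q^{-1/2}\big)_+\,dt. \tag{16}$$

*Proof.* If the means agree, both sides equal $\log(v/\tilde v)$ when $v>\tilde v$, and zero otherwise.

If they differ, we may reflect so that $\theta<\tilde\theta$. Then $q-\tilde q$ is affine and increasing. Let $t_0$ be its zero and $\sigma^2=q(t_0)>0$. Substituting $t=t_0+\sigma u$ gives

$$q=\sigma^2(u^2+2\alpha u+1),\qquad\tilde q=\sigma^2(u^2+2\tilde\alpha u+1),\qquad-1\le\tilde\alpha<\alpha\le1.$$

The integrand vanishes for $u<0$. The antiderivative $\log(u+\alpha+\sqrt{u^2+2\alpha u+1})$ shows that the integral is $\log\frac{1+\alpha}{1+\tilde\alpha}$.

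For $u>0$ we have $q/\tilde q=(w+\alpha)/(w+\tilde\alpha)$, where $w=(u+1/u)/2\ge1$. This ratio is largest at $w=1$. $\square$

**Two properties of profiles.** Let $C(r)\le A$. By convexity of $\psi$, the tangent parabola

$$q_s(t)=(t-m)^2-\psi(s)-\psi'(s)(t-s) \tag{17}$$

satisfies $q_s(t)\ge r(t)^2$, with equality at $t=s$. Apply the lemma to $(t-m)^2$ and $q_s$. The integral is at most $C(r)$, so

$$e^{-A}(s-m)^2\le r(s)^2\le(s-m)^2. \tag{18}$$

Second, profiles of cost at most $A$ with center in a compact set form a compact family under locally uniform convergence. Indeed, the functions $\psi$ are convex and locally uniformly bounded, and the cost is lower semicontinuous by Fatou's lemma. One-sidedness passes to limits.

### Proof of Theorem 1

Stimuli with $\varepsilon(s)=\infty$ impose no condition, so we may assume $\varepsilon(s_*)<\infty$ for some $s_*$. By Eq.(18), the condition $r(s_*)\le\varepsilon(s_*)$ bounds $m$. By compactness, it suffices to treat a finite set $F\ni s_*$ of stimuli with finite error. For $s\in F$ define the parabola $Q_s(t)=\mathbf E_s(\hat s-t)^2$.

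*ON–OFF populations.* Let $m$ be the mean of $\hat s$ when all neurons are at baseline. It is finite by Eq.(3). Put $Q_\circ(t)=(t-m)^2$, which is at most the baseline expectation of $(\hat s-t)^2$.

List the stimuli of $F$ that drive no OFF cell in increasing order, and the others in decreasing order. Start both lists with $Q_\circ$. Along each list, the rates only rise. By Eq.(3), consecutive parabolas satisfy $Q_{\rm next}\ge e^{-\delta}Q_{\rm prev}$, and these numbers $\delta$ sum to at most $A$ over the two lists.

Let $r^2$ be the minimum of all these parabolas. Then $Q_\circ-r^2$ is a maximum of affine functions, one of which is zero. So $r$ is a profile, and $r(s)^2\le Q_s(s)=\varepsilon(s)^2$ on $F$. Telescoping gives

$$\frac1r-Q_\circ^{-1/2}\le\sum\big(Q_{\rm next}^{-1/2}-Q_{\rm prev}^{-1/2}\big)_+ .$$

Integrating and applying the lemma gives $C(r)\le A$.

*ON populations.* Go through $F$ in increasing order, maintaining a list of parabolas with increasing means. If the minimum of the list at the new stimulus $s$ is at most $Q_s(s)$, skip $s$. Otherwise, every listed $Q$ whose mean is at least that of $Q_s$ exceeds $Q_s$ on $(-\infty,s]$, because $Q-Q_s$ is nonincreasing and positive at $s$. Delete these and append $Q_s$.

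The minimum of the final list is at most $\varepsilon(s)^2$ at each $s\in F$. Let $m$ be the mean of its first parabola, and prepend $(t-m)^2$. The preceding argument again gives a profile of cost at most $A$. It is one-sided because all the means are at least $m$. $\square$

In both cases, if $\hat s$ takes values in a closed interval, then $m$ lies in that interval. Combining this with Theorem 2(a) and clipping the decoder, we see that a prior supported on a closed interval has a minimizing profile with center in it.

### Proof of Theorem 2

**(a)** By symmetry, consider $s>m$. There $r$ is positive and locally Lipschitz, and $r'$ has locally bounded variation. Use the right derivative in Eq.(17), and put $g(s)=s+r(s)$. Then

$$q_s(t)=(t-g(s))^2+2r(s)(1+r'(s))(t-s). \tag{19}$$

Since $q_s(g(s))\ge r(g(s))^2>0$, we have $1+r'>0$.

Direct integration shows that the logarithm in Eq.(7) equals

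$$\int_s^\infty\left(q_s(t)^{-1/2}-\frac1{t-m}\right)dt.$$

For $t\ge s$ we have $r(t)^2\le q_s(t)\le(t-m)^2$. Hence $x(s)$ is at most the part of $C(r)$ over $(m,\infty)$, and tends to it as $s\to\infty$. As $s\downarrow m$ we have $q_s(t)\to(t-m)^2$, so $x(s)\to0$ by dominated convergence.

Define

$$\Phi(s)=2(s-m)\exp\int_m^s\left(\frac1{r(t)}-\frac1{t-m}\right)dt.$$

Then

$$\Phi'=\frac\Phi r,\qquad e^{x}=\frac{\Phi}{r(1+r')}. \tag{20}$$

Since $d(rr')=ds-\tfrac12\psi''(ds)$, Eq.(20) gives $d(e^{-x})=-\psi''(ds)/(2\Phi)$. So $x$ is nondecreasing, and on $(m,\infty)$ the measure $dx$ has the same support as $\psi''$.

By Eq.(19) and Eq.(20), $e^xq_s(t)=e^x(t-g)^2+2\Phi\,(t-s)$. Its differential in $s$ is

$$(t-g)^2\,de^x-2e^x(1+r')(t-g)\,ds+2\frac\Phi r(t-s-r)\,ds.$$

The last two terms cancel. Integrating from $m$ and setting $t=s$ gives

$$e^{x(s)}r(s)^2=(s-m)^2+\int_{(m,s]}(s-g(u))^2\,de^{x(u)}. \tag{21}$$

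Under stimulus $s$, the probability of no spike with threshold in $(u,s]$ is $e^{x(u)-x(s)}$. So Eq.(21) states that $\varepsilon(s)=r(s)$. At $s=m$ there are no spikes and the error is zero.

**(b)** Let ON neuron $j$ fire at rate $h_{\max}$ when $x(s)\ge j\mu$, and be silent otherwise. Do the same on the OFF side. At most $N$ neurons are ever active, and we leave the rest silent.

Put $\gamma(y)=g(\inf\{u:x(u)\ge y\})$. The integral in Eq.(21) equals $\int_0^{x(s)}(s-\gamma(y))^2e^y\,dy$. If $j$ is the highest ON neuron that spiked, output the $e^y$-weighted mean of $\gamma$ over $((j-1)\mu,j\mu]$. Output $m$ if there are no spikes.

Let $n=\lfloor x(s)/\mu\rfloor$. Silence has probability $e^{-n\mu}$, and outcome $j\le n$ has probability $e^{-n\mu}(e^{j\mu}-e^{(j-1)\mu})$. By Jensen's inequality and Eq.(21),

$$\varepsilon(s)^2\le e^{x(s)-n\mu}r(s)^2\le e^\mu r(s)^2.\qquad\square$$

### Proof of Theorem 3

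**(a)** By Eq.(18), a minimizing sequence has bounded centers. Compactness and Fatou's lemma give a minimizer. The remaining claims follow from Theorems 1 and 2.

**(b)** Fix a minimizer $r$, with its $m$ and $\psi$. Define the linear functional $\Lambda(\eta)=\int_{s\ne m}\eta\,r^{p-2}\,d\pi$.

For center $m$, the feasible functions $\tilde\psi$ form a convex set. By Eq.(18) and dominated convergence, the derivative of the loss from $\psi$ towards $\tilde\psi$ is $-\frac p2\Lambda(\tilde\psi-\psi)$. So $\psi$ maximizes $\Lambda$ on this set.

The function $\tilde\psi=0$ has cost $0<A$. The Lagrange multiplier theorem for convex problems [13, §8.3] therefore gives $\lambda\ge0$ such that $\lambda(A-C(r))=0$ and $\psi$ maximizes $\Lambda-2\lambda C$ over all profiles of finite cost with center $m$.

We vary $\psi$ in the directions $\eta=(s-t)_+$ for $t>m$, their mirror images, and $\eta=\pm\psi$. Each satisfies $|\eta|\le\text{const}\cdot r^2$ by Eq.(18). Each also has $\int|\eta|r^{-3}ds<\infty$; for $\psi$, use $\int\psi\,|s-m|^{-3}ds\le2C(r)$. So small steps are allowed, and the derivative of $C$ is $\frac12\int\eta\,r^{-3}ds$. The first directions give $\Delta\ge0$.

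Every $\tilde\psi$ of finite cost vanishes at $m$ together with its derivative. It is therefore the mixture of the functions $(s-t)_+$ and their mirror images with weights $\tilde\psi''(dt)$. Hence

$$\lambda\int\tilde\psi\,r^{-3}ds-\Lambda(\tilde\psi)=\int\Delta(t)\,\tilde\psi''(dt). \tag{22}$$

The directions $\pm\psi$ show that Eq.(22) is zero for $\tilde\psi=\psi$. Since $\Delta$ is continuous and nonnegative, it vanishes at every threshold.

Conversely, assume the conditions hold and $\tilde\psi$ is feasible with center $m$. Eq.(22) and the convexity of $C$ give

$$\Lambda(\tilde\psi-\psi)\le\lambda\int(\tilde\psi-\psi)r^{-3}ds\le2\lambda\big(C(\tilde r)-C(r)\big)\le0.$$

For $p\ge2$ the loss is convex in $\psi$, so $\int(\tilde r^p-r^p)\,d\pi\ge-\frac p2\Lambda(\tilde\psi-\psi)\ge0$.

**(c)** Differentiate $\Delta=0$ twice in the sense of distributions.

For ON populations, use one-sided profiles and only the directions with $t>m$ or $\eta=\pm\psi$. $\square$

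From now on $p=2$. For $t>m$ write $\Delta=\lambda V-W$, where

$$V(t)=\int_t^\infty(s-t)\,r(s)^{-3}ds,\qquad W(t)=\int_t^\infty(s-t)\,\pi(ds).$$

Eq.(20) gives

$$r^{-3}=e^x\,(1/\Phi)'',\qquad\int_t^\infty(1/\Phi)''\,ds=\frac1{r(t)\Phi(t)},\qquad\int_t^\infty(s-t)(1/\Phi)''\,ds=\frac1{\Phi(t)}. \tag{23}$$

The boundary terms vanish by Eq.(18). If there are no thresholds beyond $b$, then $x$ is constant on $[b,\infty)$, and

$$V(b)=\frac1{r(b)(1+r'(b))},\qquad-V'(b)=\frac{V(b)}{r(b)}. \tag{24}$$

Also, $r(s)\le s-m$ implies $V(t)\ge1/(2(t-m))$.

### Proof of Theorem 4

Take a one-sided minimizer with center in the support of $\pi$. If $\lambda=0$, then $W=0$ on $(m,\infty)$, so the optimal loss equals that of the constant guess $m$. Any population then attains it. Assume $\lambda>0$, so that $C(r)=A$.

Suppose there are two thresholds $t_1<t_2$, and let $t>t_1$. Then $r(t)<t-m$. Since $e^x\le2$ and $\Phi(t)\ge2(t-m)$, Eq.(23) gives

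$$-V'(t)\le\frac{2}{r(t)\Phi(t)}<\frac1{r(t)^2}.$$

By Eq.(23), the mean of $s-t$ under the weight $(1/\Phi)''$ on $(t,\infty)$ is $r(t)$. Multiplying the weight by the nondecreasing function $e^x$ cannot lower this mean. So $V(t)\ge-r(t)V'(t)$. Together these inequalities give

$$V'^2<\frac{-V'}{r^2}\le\frac V{r^3}=VV''.$$

Thus $V$ is strictly log-convex on $[t_1,t_2]$.

The function $W$ is log-concave by Prékopa's theorem [14]. Since $\lambda V=W$ at $t_1$ and $t_2$, we get $\lambda V<W$ between them. This contradicts $\Delta\ge0$.

So there is a single threshold, of mass $A$. It is realized by $N$ identical step neurons, which are optimal by Theorem 1. The claim for the uniform prior is shown in the next proof. $\square$

### Proof of Proposition 5

**(a)** Let $A>0$, and take a one-sided minimizer with $m\in[0,1]$. The choice $m=1$ gives loss $1/3$, which exceeds the prior variance. So $m<1$, which forces $\lambda>0$ and $C(r)=A$.

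Since $\Delta>0$ near $m$ and on $[1,\infty)$, the thresholds form a nonempty compact subset of $(m,1)$. On $(m,1)$ we have $\Delta''=\lambda r^{-3}-1$. Every threshold is a minimum of $\Delta$, so $r^3\le\lambda$ there.

In a gap between two thresholds $r^2$ would be strictly convex, giving $r^3<\lambda$. Then $\Delta$ would be strictly convex and zero at both ends, hence negative inside. So the thresholds form an interval $[a,b]$, and $r(a)=a-m$.

Put $\rho=r(b)$. The equations $\Delta(b)=\Delta'(b)=0$ and Eq.(24) give

$$\rho=\frac{1-b}2,\qquad\lambda=2\rho^3(1+r'(b)).$$

There are two cases.

- If $a=b$, Eq.(7) gives $1+r'(b)=2e^{-A}$. Then $\rho^3\le\lambda$ forces $A\le2\log2$.
- If $a<b$, Theorem 3(c) gives $r=\rho=\lambda^{1/3}$ on $[a,b]$, so $r'(b)=-1/2$. Eq.(7) then gives $A=(b-a)/\rho+2\log2>2\log2$.

Hence there is a single threshold exactly when $A\le2\log2$. This completes Theorem 4.

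For $A>2\log2$, put $B=A+3-2\log2$. Then $\rho=(1-m)/B$, and the loss is

$$\frac{m^3}3+\frac{\rho^3}3+(b-a)\rho^2+\frac{8\rho^3}3=\frac{m^3}3+\frac{(1-m)^3}{B^2}.$$

Every $m\in(0,1)$ gives a feasible profile of this shape. The best has $m=\sqrt3\rho$, and its loss is $(B+\sqrt3)^{-2}$. The threshold masses follow from Eq.(7).

**(b), (c)** For the exponential prior, fix any $m\ge0$. We first check that Eq.(12) is a profile. In both cases $-1<R'\le0$, so the last parabola is positive. The function $r$ is increasing on $[a,b]$, so its slope drops at $b$.

- For the exponential prior, $R=1$ and $r=e^{(s-b)/3}$ on $[a,b]$. The slope drops from $1$ to $\rho/3$ at $a$, and $(r^2)''=4r^2/9<2$.
- For the Gaussian prior, $R(b)<1$ and $bR(b)<1$. The slope drops from $1$ to $a^2/3$ at $a$, and $(r^2)''=r^2(2/3+4s^2/9)<2$ on $[a,b]$.

So $\psi$ is convex, with thresholds $[a,b]$ on the right of $m$.

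Next we check the conditions of Theorem 3(b). Let $G=\int_b^\infty\pi$. Then $W(b)=R(b)G$, $-W'(b)=G$ and $1+R'(b)=R(b)\pi(b)/G$. With Eq.(24), these give $\Delta(b)=\Delta'(b)=0$.

Since $\Delta''=\lambda r^{-3}-\pi$ vanishes on $[a,b]$, so does $\Delta$. On $(m,a]$ the function $(s-m)^3\pi(s)$ increases to $\lambda$. So $\Delta''\ge0$ and hence $\Delta\ge0$ there.

On $[b,\infty)$, the zeros of $\Delta''$ are those of $(\lambda/\pi)^{2/3}-r^2$. This function has a positive third derivative and vanishes at $b$, so it has at most two further zeros.

Now $\Delta>0$ for large $t$, because $W(t)=o(1/t)$. If $\Delta$ were negative somewhere beyond $b$, it would have a negative minimum followed by a positive maximum. Since $\Delta'$ also vanishes at $b$ and at infinity, $\Delta''$ would have three zeros in $(b,\infty)$. This is impossible, so $\Delta\ge0$.

Theorem 3(b) gives optimality for the fixed center. By symmetry this proves (c).

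For (b), Eq.(13) gives the stated relation between $A$ and $\rho$. Direct integration gives $\int\psi\,d\pi=2(1+\rho-\rho^2)e^{-m-\rho}$. Subtracting this from $\int(s-m)^2d\pi=1+(m-1)^2$ and minimizing over $m\ge0$ gives Eq.(15). $\square$

### Proof of Proposition 6

Write $\ell=\ell_p$. We compare the scaled losses $\mathbf E\,\ell(A(\hat s-s))$, which are ordered in the same way as the unscaled ones. Put

$$K(c)=\int_0^\infty\ell(t-c)e^{-t}dt.$$

Then $K'(c)=\ell(c)-K(c)$ for $c\neq0$. So $K$ has a minimizer $c>0$, and $K(c)=\ell(c)$. Fix this $c$.

For $x(s)=As$, the highest threshold $u$ that spiked is a sufficient statistic. Given $u$, the variable $A(s-u)$ is exponential, truncated at $A(1-u)$. Silence has probability at most $1/A$. The best scaled loss therefore tends to $K(c)$.

For the grouped population, use $\hat s=u+c/A$, with $u=0$ in silence. The scaled loss tends to $\int f_P(t)\ell(t-c)\,dt$, where $f_P$ averages $e^{-t}$ over each interval $[jP,(j+1)P)$. Define

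$$F(t)=e^{-t}\int_0^t\big(\ell(z-c)-\ell(c)\big)dz\quad\text{for }t\ge0,$$

and $F(t)=0$ for $t<0$. Summation by parts gives

$$\int f_P(t)\ell(t-c)\,dt-K(c)=\frac{4\sinh^2(P/2)}{P}\sum_jF(jP).$$

It remains to make the last sum negative.

We have $F(0)=F'(0)=0$ and $\int F=0$. The function $F$ is smooth except at $0$ and $c$, and it decays exponentially with all its derivatives. We apply the standard expansion of a Fourier transform at isolated singularities [15, Ch. 4].

The point $0$ contributes an imaginary term of order $k^{-3}$ and a remainder $O(k^{-4})$. At $c$, use the fact that the transform of $\ell$ is $-\kappa|k|^{-p-1}$ for $k\ne0$. Here $\kappa=2\Gamma(p)\sin(\pi p/2)>0$ for $0<p<2$, and $\kappa=\pi$ for $p=0$ (in these two expressions $\pi$ is the circle constant, as below). As $k\to\infty$,

$$\operatorname{Re}\int F(t)e^{-ikt}dt=\kappa e^{-c}\,\frac{\sin kc}{k^{p+2}}+O(k^{-p-3}+k^{-4}).$$

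Take $P=c/(n+3/4)$ with $n$ a large integer. Poisson summation gives

$$P\sum_jF(jP)=-2\kappa e^{-c}\left(\frac P{2\pi}\right)^{p+2}\left(1-\frac1{3^{p+2}}+\frac1{5^{p+2}}-\cdots\right)+O(P^{p+3}+P^4).$$

Since $p<2$, this is negative for large $n$. $\square$
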